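# A short proof of the localized bound for semi-supervised multi-objective learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-supervised multi-objective learning, each task is solvable in a small class, while good trade-offs may only exist in a large class $\mathcal G$. The main theorem of Wegel, So, Park and Yang gives fast rates for pseudo-labeling in which the complexity of $\mathcal G$ is paid for with unlabeled data alone. We give a short proof, based on one identity for Bregman losses and one standard localization lemma. It yields both of their bounds at once and needs neither their norm equivalence assumption nor third derivatives. The theorem is stated for a sufficiently small failure probability $\delta$. We give an explicit threshold and show by an example that it is optimal up to a constant in the exponent. In particular, the theorem would be false with a universal threshold. For arbitrary $\delta$, it holds up to one logarithmic factor, which is necessary.

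## 1 Introduction

In *multi-objective learning* (MOL), one model has to serve $K$ prediction tasks with excess risks $\mathcal E_1,\dots,\mathcal E_K$. The tasks may conflict, so the learner is asked for a family of models, one for each way of weighting them. Each model should nearly minimize a *trade-off* $\sum_k\lambda_k\mathcal E_k$ over a class $\mathcal G$.

With labeled data only, the known guarantees scale with the complexity of $\mathcal G$ [5, 11]. Wegel, So, Park and Yang [15] showed that, for Bregman losses, pseudo-labeling moves this cost to the unlabeled data. Their main result [15, Theorem 2] gives fast rates in terms of critical radii.

Their argument passes through a random auxiliary Pareto set. It uses Fréchet gradients, variational inequalities, a stability theorem for minimizers, two peeling arguments, and a comparison of random with deterministic critical radii. We know of no other proof. This leads us to ask:

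> *Can the localized bound be read off directly from the inequality that defines the estimator?*

The paper answers this in three parts.

- We prove both bounds of [15, Theorem 2] from a single inequality, under weaker assumptions (Section 4.1). Appendix A contains the entire proof. It uses only symmetrization, contraction and Talagrand's inequality, all of which [15] also uses.
- We determine what "sufficiently small $\delta$" must mean in that theorem. The threshold has to depend on the problem, and ours is of the best possible order in the worst case (Section 3).
- As a complement, we give the sharp form of the bound for arbitrary $\delta$ (Section 4.2).

The proof is short because the difference between the Bregman losses of two predictions is affine in the label. Replacing true labels by pseudo-labels therefore costs the product of the labeling error and the distance between the predictions. Strong convexity absorbs the second factor. We can thus compare the estimator directly with the true minimizer, without tracking how minimizers move when the labels change.

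## 2 Learning trade-offs from labeled and unlabeled data

We work in the setting of [15]. Throughout, $|\cdot|$ is the Euclidean norm and $\lesssim$ hides only universal constants. As usual, minimizers are assumed to exist, and suprema of empirical processes are assumed to reduce to countable ones.

### 2.1 The tasks and their losses

Let $\mathcal Y\subseteq\mathbb R^q$ be convex, with diameter $D>0$. Task $k\in[K]$ is a distribution $P^k$ of $(X^k,Y^k)\in\mathcal X\times\mathcal Y$. It supplies $n_k$ labeled samples and $N_k$ unlabeled samples $\widetilde X^k_i\sim P^k_X$, all independent. Its loss is a Bregman divergence,
$$\ell_k(y,a)=\phi_k(y)-\phi_k(a)-\langle\nabla\phi_k(a),y-a\rangle .$$
The risk $\mathcal R_k(f)=\mathbb E\,\ell_k(Y^k,f(X^k))$ is minimized over all $f:\mathcal X\to\mathcal Y$ by some $f_k^\star$, which lies in a known class $\mathcal H_k\subseteq\mathcal G$. We write $\mathcal E_k(f)=\mathcal R_k(f)-\mathcal R_k(f_k^\star)$ and $\|f\|_k^2=\mathbb E|f(X^k)|^2$.

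**Assumption 1 (Losses).** For all $y,a,b\in\mathcal Y$,
$$\tfrac{\mu_k}{2}|y-a|^2\le\ell_k(y,a)\le B_k,\qquad|\ell_k(y,a)-\ell_k(y,b)|\le L_k|a-b|,\qquad\|\nabla^2\phi_k(y)\|_{\rm op}\le\nu ,$$
where all constants are positive.

This implies $D^2\le2B_k/\mu_k$ and $\mu_k\le\nu$.

### 2.2 Scalarizations and pseudo-labeling

Let $\mathcal S$ be a set of linear scalarizations. We identify each $s\in\mathcal S$ with its probability vector $(\lambda_1,\dots,\lambda_K)$ and put
$$\mathcal T_s=\sum_k\lambda_k\mathcal E_k,\qquad\|f\|_s^2=\sum_k\lambda_k\|f\|_k^2,\qquad g_s\in\arg\min_{g\in\mathcal G}\mathcal T_s(g),\qquad\mathcal P=\{g_s:s\in\mathcal S\}.$$
A class $\mathcal V$ is *star-shaped* if $\theta\mathcal V\subseteq\mathcal V$ for all $\theta\in[0,1]$.

**Assumption 2 (Shape and curvature).** Each $\mathcal H_k-f_k^\star$ is star-shaped and $\mathcal G$ is convex. For some $\gamma>0$ and all $s\in\mathcal S$, the map $\mathcal T_s-\gamma\|\cdot\|_s^2$ is convex on $\mathcal G$.

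The population and empirical discrepancies are
$$d_k(g;h)=\mathbb E\,\ell_k(h(X^k),g(X^k)),\qquad\widehat d_k(g;h)=\frac1{N_k}\sum_{i=1}^{N_k}\ell_k(h(\widetilde X_i^k),g(\widetilde X_i^k)).$$
The algorithm PL-MOL of [15] first computes an empirical risk minimizer $\widehat h_k\in\mathcal H_k$ from the labeled data of each task. It then returns
$$\widehat g_s\in\arg\min_{g\in\mathcal G}\sum_k\lambda_k\widehat d_k(g;\widehat h_k),\qquad s\in\mathcal S.$$
With $\Delta_s=\mathcal T_s(\widehat g_s)-\mathcal T_s(g_s)$, the goal is a guarantee of the form
$$\mathbb P\Big(\forall s\in\mathcal S:\ \Delta_s\le\sum_k\lambda_k\varepsilon_k\Big)\ge1-\delta.\tag{1}$$

Our assumptions follow from Assumptions 1 and 2 of [15]. Those also require bounded third derivatives, Lipschitz continuity in the label, and closedness of $\mathcal G$. They further require strong convexity of $\sum_k\lambda_kd_k(\cdot\,;h_k)$ for all $h_k\in\mathcal H_k$. By Lemma A.1(a), we keep only the case $h_k=f_k^\star$.

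### 2.3 Critical radii and the localized bound

For $X_i\sim P_X^k$ and random signs $\sigma_{ij}$, all independent, let
$$\mathfrak R_n^k(\mathcal V;r)=\mathbb E\sup_{v\in\mathcal V,\ \|v\|_k\le r}\Big|\frac1n\sum_{i=1}^n\sum_{j=1}^q\sigma_{ij}v_j(X_i)\Big|,\qquad\rho_n^k(\mathcal V)=\inf\{r>0:\mathfrak R_n^k(\mathcal V;r)\le r^2\}.$$
The critical radii of [15] are
$$\mathfrak l_k=\rho_{n_k}^k(\mathcal H_k-f_k^\star),\qquad\mathfrak u_k=\rho_{N_k}^k(\mathcal G-\mathcal P),\qquad\text{where }\ \mathcal G-\mathcal P=\bigcup_{s\in\mathcal S}(\mathcal G-g_s).$$
The worst-case radius $\bar{\mathfrak u}_k\ge\mathfrak u_k$ is obtained by replacing each $g_s$ with the minimizer of $\sum_j\lambda_jd_j(\cdot\,;h_j)$ and taking the supremum over $h_1\in\mathcal H_1,\dots,h_K\in\mathcal H_K$.

Theorem 2 of [15] is stated under the normalization
$$\gamma\le\min\{L_k,\mu_k\}\quad\text{for all }k.\tag{2}$$
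It asserts that, for sufficiently small $\delta$, PL-MOL satisfies (1) with
$$\varepsilon_k\lesssim C_k\Big(\bar{\mathfrak u}_k^2+\mathfrak l_k^2+(N_k^{-1}+n_k^{-1})\log\frac{4K}\delta\Big),\qquad C_k=\frac{\nu^3(1+D)}{\gamma^2}\Big(\frac{L_k^2}{\gamma^2}+\frac{B_k}\gamma\Big).\tag{3}$$
If in addition $dP_X^k/d(\sum_j\lambda_jP_X^j)\le\eta^2$ for all $k$ and $s$ (*norm equivalence*), it asserts (1) with
$$\varepsilon_k\lesssim\widetilde C_k\Big(\mathfrak u_k^2+\mathfrak l_{\mathcal S}^2+(N_k^{-1}+n_{\mathcal S}^{-1})\log\frac{4K}\delta\Big),\qquad\widetilde C_k=C_k\frac{\eta^2\nu^2}{\gamma^2}\max_j\Big(\frac{L_j^2}{\mu_j^2}+\frac{B_j}{\mu_j}\Big).\tag{4}$$
Here $\mathfrak l_{\mathcal S}^2=\sup_{s\in\mathcal S}\sum_j\lambda_j\mathfrak l_j^2$ and $n_{\mathcal S}^{-1}=\sup_{s\in\mathcal S}\sum_j\lambda_j/n_j$.

## 3 Motivating the threshold on $\delta$: A hardness result

No threshold on $\delta$ is specified in [15], but the choice matters. For $\delta\le\exp(-\max_kN_k)$, the bounds are trivial because the losses are bounded. At the other extreme, they fail for every fixed $\delta$.

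**Proposition 1 (The cost of all scalarizations at once).** *Fix $K\ge2$. There is a sequence of problems with square loss on $[-2,2]$ and $n_k=N_k=N\to\infty$ that satisfy all assumptions of [15, Theorem 2], with*
$$\gamma=1,\quad\mu_k=\nu=2,\quad L_k=8,\quad B_k=16,\quad\eta^2\le24K,\quad\mathfrak l_k=0,\quad\bar{\mathfrak u}_k^2=\mathfrak u_k^2\lesssim K/N,$$
*and on which PL-MOL satisfies*
$$\mathbb P\Big(\max_{s\in\mathcal S}\Delta_s\ge\frac{(K-1)\log_2N}{80N}\Big)\to1 .$$

The proof is in Appendix B.1. On these problems, (3) can hold at a level $\delta\le1/2$ only if $K\log N\lesssim K+\log(4K/\delta)$. For large $N$, this forces $\delta\le N^{-cK}$ with a universal $c>0$. So no general proof can reach a threshold larger than $N^{-cK}$. We now prove the theorem with a threshold of this form.

## 4 Localized upper bounds for pseudo-labeling

### 4.1 The main bound

Let
$$A_k(\alpha)=\frac{L_k^2}{\alpha^2}+\frac{L_k+B_k}\alpha,\qquad N=\max_kN_k,\qquad M=\min\{|\mathcal S|,(3N)^K\}.$$

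**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $\delta\in(0,1)$, PL-MOL satisfies (1) with*
$$\varepsilon_k\lesssim\gamma A_k(\gamma)\Big(\mathfrak u_k^2+\frac{\log(4KM/\delta)}{N_k}\Big)+\frac{\nu^2}\gamma A_k(\mu_k)\Big(\mathfrak l_k^2+\frac{\log(4K/\delta)}{n_k}\Big).\tag{5}$$
*In particular, under (2) and for all $\delta\le1/M$, it satisfies (1) with*
$$\varepsilon_k\lesssim C_k\Big(\mathfrak u_k^2+\mathfrak l_k^2+(N_k^{-1}+n_k^{-1})\log\frac{4K}\delta\Big).\tag{6}$$
*This implies both assertions (3) and (4) of [15, Theorem 2].*

Theorem 1 is proved in Appendix A. Bound (6) combines the adaptive radius $\mathfrak u_k$ of (4) with the task-wise labeled terms of (3), and it does not need norm equivalence. Bound (5) also covers the case where (2) fails. A ratio $L_k/\alpha<1$ then enters without its square, as in the footnote to [15, Theorem 2].

**Proof outline of Theorem 1.** Let $U_k(g)=d_k(g;\widehat h_k)-\widehat d_k(g;\widehat h_k)$. The definition of $\widehat g_s$ and a Bregman identity give
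$$\Delta_s\le\sum_k\lambda_k\Big(\underbrace{U_k(\widehat g_s)-U_k(g_s)}_{\text{unlabeled data}}+\underbrace{\nu\,\|\widehat g_s-g_s\|_k\,\|\widehat h_k-f_k^\star\|_k}_{\text{labeled data}}\Big).$$
Each of the two terms is at most $\frac\gamma4\|\widehat g_s-g_s\|_k^2$ plus a remainder. One localization lemma bounds both remainders. We apply it around $f_k^\star$ and around at most $M$ fixed points of $\mathcal P$. By strong convexity, the quadratic parts sum to at most $\Delta_s/2$, and we subtract them from both sides.

### 4.2 A bound for every confidence level

The term $\log M$ can be replaced by a quantity that depends only on the critical radius and the sample size.

**Theorem 2.** *Let Assumptions 1 and 2 and the normalization (2) hold. For every $\delta\in(0,1)$, PL-MOL satisfies (1) with the bound (6), where $\mathfrak u_k^2$ is replaced by $(\mathfrak u_k^2+N_k^{-1})\log(2N_k)$.*

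The proof, in Appendix B.2, changes only the choice of the fixed points. Proposition 1 shows that the logarithm cannot be removed.

### 4.3 Discussion of the results

**Comparison with the original argument.** The error in [15] is split at the minimizers $g_s'$ of $\sum_k\lambda_kd_k(\cdot\,;\widehat h_k)$. These are random, which creates the need for the stability theorem, the worst-case radii and norm equivalence. Our centers are deterministic. The pseudo-labels enter the empirical process only through the loss, and contraction removes them.

**Two steps that we avoid.** First, [15] applies contraction to $\ell_k(y,g)-\ell_k(y,g_s')$ while $s$ varies. This difference is not a function of $g-g_s'$ alone, and Proposition 1 shows that moving the center has a real cost. Second, [15] bounds $\Delta_s$ by a multiple of $\|\widehat g_s-g_s\|_s^2$ using smoothness. This drops a first-order term that can be positive at a constrained minimizer; see (B.2). We only use the reverse inequality.

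**When the threshold disappears.** The term $\log M$ in (5) never affects the labeled sample size. If the marginals are known, then $U_k=0$ and only the second summand of (5) remains, for every $\delta$.

With finite unlabeled samples, suppose that for some $w_k\ge\mathfrak u_k$ the set $\mathcal P$ has a $w_k$-net in $\|\cdot\|_k$ of log-cardinality $O(N_kw_k^2)$. Then (A.5) gives (6) for every $\delta$, with $w_k$ in place of $\mathfrak u_k$. This covers the Lipschitz regression example of [15], where $w_k$ has order $N_k^{-1/3}$.

## 5 Related work

**Localization.** Lemma A.2 is the weighted empirical process argument of Massart [9] and Bartlett, Bousquet and Mendelson [2], combined with Maurer's vector contraction [10]. We claim no novelty for it. A recent exposition of localization is [13]. Lemma A.1(a) is due to Banerjee, Guo and Wang [1].

**Learning from estimated labels.** Conditioning on a first-stage estimate and localizing around the true target is how Foster and Syrgkanis [7] analyze plug-in empirical risk minimization. Related single-objective results concern distillation [6] and training on pseudo-responses [16]. These works are the closest in method. Our proof applies their strategy to all scalarizations simultaneously.

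**Generalization for many trade-offs.** Nets of scalarization weights appear in [5, 8]. Súkeník and Lampert [11] showed that bounds based on global uniform convergence need no such nets. Proposition 1 shows that, for PL-MOL, their cost returns at fast rates. Coverings of Pareto fronts are used for transfer learning in [14]. Cheng et al. [4] adapt the two-stage method of [15] to diffusion models. Their fast rates involve sup-norm covering numbers and an approximation error, and do not give the critical-radius bound studied here.

## 6 Conclusion

The localized bound of [15] follows from comparing $\widehat g_s$ directly with $g_s$. The comparison also answers a question raised there: norm equivalence is not needed for adaptivity to the location of the Pareto set. The only additional cost of treating all scalarizations at once is a logarithmic term on the unlabeled side, and for PL-MOL this term is unavoidable.

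## References

[1] A. Banerjee, X. Guo, and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory*, 51(7), 2005.

[2] P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33(4), 2005.

[3] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334(6), 2002.

[4] Z. Cheng, Y. Huang, H. Zhu, H. Geng, S. Sojoudi, J. Malik, P. Abbeel, and X. Guo. Multi-objective learning for diffusion models: A statistical theory under semi-supervised learning. arXiv:2605.25210, 2026.

[5] C. Cortes, M. Mohri, J. Gonzalvo, and D. Storcheus. Agnostic learning with multiple objectives. *NeurIPS*, 2020.

[6] T. Dao, G. M. Kamath, V. Syrgkanis, and L. Mackey. Knowledge distillation as semiparametric inference. *ICLR*, 2021.

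[7] D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. *Annals of Statistics*, 51(3), 2023.

[8] Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, and K. Wu. A theory of multiple-source adaptation with limited target labeled data. *AISTATS*, 2021.

[9] P. Massart. Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse*, 9(2), 2000.

[10] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

[11] P. Súkeník and C. Lampert. Generalization in multi-objective machine learning. *Neural Computing and Applications*, 2024.

[12] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[13] L. van der Laan. A researcher's guide to empirical risk minimization. arXiv:2602.21501, 2026.

[14] T. Wegel, F. Di Gennaro, G. So, and F. Yang. Hedging on the frontier: Learning new tasks with few samples. arXiv:2605.30997, 2026.

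[15] T. Wegel, G. So, J. Park, and F. Yang. On the sample complexity of semi-supervised multi-objective learning. *NeurIPS*, 2025. We refer to the version arXiv:2508.17152.

[16] E. Xia and M. J. Wainwright. Prediction aided by surrogate training. arXiv:2412.09364, 2024.

[17] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27(5), 1999.

# Appendix

## A Proof of Theorem 1

We state two lemmas, derive the theorem, and then prove the lemmas. The classical inequalities we use are stated in Appendix C.

### A.1 Preliminaries

**Lemma A.1 (Deterministic inequalities).** *For all $g,g',h\in\mathcal G$, $k\in[K]$ and $s\in\mathcal S$:*

(a) $\mathcal E_k(g)=d_k(g;f_k^\star)$, *and hence* $\frac{\mu_k}2\|g-f_k^\star\|_k^2\le\mathcal E_k(g)\le B_k$;

(b) $\mathcal E_k(g)-\mathcal E_k(g')\le d_k(g;h)-d_k(g';h)+\nu\|g-g'\|_k\|h-f_k^\star\|_k$;

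(c) $\gamma\|g-g_s\|_s^2\le\mathcal T_s(g)-\mathcal T_s(g_s)$.

**Lemma A.2 (Localization around one function).** *Let $Q$ be a distribution on $\mathcal X\times\mathcal Y$ with marginal $P_X^k$, and let $Q_n$ be the empirical measure of $n$ independent draws. Let $\mathcal F$ be a class of $\mathcal Y$-valued functions and fix $c\in\mathcal F$. Suppose $\mathcal F-c\subseteq\mathcal V$ with $\mathcal V$ star-shaped, and put $\rho=\rho_n^k(\mathcal V)$. Write $\ell_f(x,y)=\ell_k(y,f(x))$. For all $\alpha,t>0$, with probability at least $1-e^{-t}$,*
$$\forall f\in\mathcal F:\quad|(Q-Q_n)(\ell_f-\ell_c)|\le\frac\alpha8\big(\|f-c\|_k^2+r^2\big),\qquad r^2=C_0A_k(\alpha)\Big(\rho^2+\frac tn\Big),$$
*where $C_0$ is a universal constant.*

### A.2 Main proof

Fix nonempty finite sets $\mathcal C_1,\dots,\mathcal C_K\subseteq\mathcal P$ that do not depend on the data. We choose them in Step 4.

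**Step 1: The labeled data.** Let $\zeta_k=\|\widehat h_k-f_k^\star\|_k$. Apply Lemma A.2 with $Q=P^k$, $\mathcal F=\mathcal H_k$, $c=f_k^\star$, $\mathcal V=\mathcal H_k-f_k^\star$, $\alpha=\mu_k$ and $t=\log(2K/\delta)$. Since $\widehat h_k$ minimizes the empirical risk, with probability at least $1-\delta/(2K)$,
$$\frac{\mu_k}2\zeta_k^2\le\mathcal E_k(\widehat h_k)\le(Q-Q_{n_k})(\ell_{\widehat h_k}-\ell_{f_k^\star})\le\frac{\mu_k}8(\zeta_k^2+r^2).$$
Therefore
$$\zeta_k^2\le C_0A_k(\mu_k)\Big(\mathfrak l_k^2+\frac{\log(2K/\delta)}{n_k}\Big).\tag{A.1}$$

**Step 2: The unlabeled data.** Condition on the labeled data, so that the pairs $(\widetilde X_i^k,\widehat h_k(\widetilde X_i^k))$ are i.i.d. Put $U_k(g)=d_k(g;\widehat h_k)-\widehat d_k(g;\widehat h_k)$. The class $\mathcal V=\mathcal G-\mathcal P$ is star-shaped because $\mathcal G$ is convex. Apply Lemma A.2 to these pairs with $\mathcal F=\mathcal G$ and $\alpha=\gamma$, once for each $c\in\mathcal C_k$. With probability at least $1-\delta/(2K)$,
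$$\forall g\in\mathcal G,\ c\in\mathcal C_k:\qquad|U_k(g)-U_k(c)|\le\frac\gamma8\big(\|g-c\|_k^2+r_k^2\big),\tag{A.2}$$
where
$$r_k^2=C_0A_k(\gamma)\Big(\mathfrak u_k^2+\frac{\log(2K|\mathcal C_k|/\delta)}{N_k}\Big).\tag{A.3}$$
With probability at least $1-\delta$, both (A.1) and (A.2) hold for all $k$. We work on this event from now on.

**Step 3: The basic inequality.** Fix $s\in\mathcal S$. Let $x_k=\|\widehat g_s-g_s\|_k$ and $e_k=\min_{c\in\mathcal C_k}\|g_s-c\|_k$. Use (A.2) for $\widehat g_s$ and for $g_s$, with the center that attains $e_k$:
$$U_k(\widehat g_s)-U_k(g_s)\le\frac\gamma8\big((x_k+e_k)^2+e_k^2+2r_k^2\big)\le\frac\gamma4x_k^2+\frac\gamma2(e_k^2+r_k^2).$$
By definition, $\sum_k\lambda_k\widehat d_k(\widehat g_s;\widehat h_k)\le\sum_k\lambda_k\widehat d_k(g_s;\widehat h_k)$. Together with Lemma A.1(b) and $\nu x_k\zeta_k\le\frac\gamma4x_k^2+\frac{\nu^2}\gamma\zeta_k^2$, this gives
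$$\Delta_s\le\sum_k\lambda_k\big(U_k(\widehat g_s)-U_k(g_s)+\nu x_k\zeta_k\big)\le\frac\gamma2\|\widehat g_s-g_s\|_s^2+\sum_k\lambda_k\Big(\frac\gamma2(e_k^2+r_k^2)+\frac{\nu^2}\gamma\zeta_k^2\Big).\tag{A.4}$$
The first term on the right is at most $\Delta_s/2$ by Lemma A.1(c). Hence, for all $s\in\mathcal S$,
$$\Delta_s\le\sum_k\lambda_k\Big(\gamma\min_{c\in\mathcal C_k}\|g_s-c\|_k^2+\gamma r_k^2+\frac{2\nu^2}\gamma\zeta_k^2\Big).\tag{A.5}$$

**Step 4: The centers.** Let $b_s=\sum_k\lambda_kB_k$, and let $\pi_s$ be the probability vector $(\lambda_kB_k/b_s)_k$. Take a maximal set $\mathcal S_0\subseteq\mathcal S$ whose vectors $\pi_s$ are pairwise more than $1/N$ apart in $\ell_1$. Comparing volumes of $\ell_1$-balls gives $|\mathcal S_0|\le(2N+1)^K$, so $|\mathcal S_0|\le M$. Set $\mathcal C_k=\{g_s:s\in\mathcal S_0\}$ for every $k$.

Each $s\in\mathcal S$ has some $s'\in\mathcal S_0$ with $\pi_{s'}$ within $1/N$ of $\pi_s$. Since $0\le\mathcal E_k/B_k\le1$, the functions $\mathcal T_s/b_s$ and $\mathcal T_{s'}/b_{s'}$ differ by at most $1/N$ on $\mathcal G$. So $g_{s'}$ minimizes the former up to $2/N$, and Lemma A.1(c) gives
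$$\gamma\|g_{s'}-g_s\|_s^2\le\frac{2b_s}N\le\sum_k\lambda_k\frac{2\gamma A_k(\gamma)}{N_k}.$$
Substituting this, (A.1) and (A.3) into (A.5) proves (5).

**Matching the constants.** Assume (2) and $\delta\le1/M$. Then $\log(4KM/\delta)\le2\log(4K/\delta)$. Moreover, $\gamma\le\mu_k\le\nu$ and $A_k(\mu_k)\le A_k(\gamma)\le2(L_k^2/\gamma^2+B_k/\gamma)$. Both prefactors in (5) are thus at most $2C_k$, which proves (6). Assertion (3) follows from $\mathfrak u_k\le\bar{\mathfrak u}_k$.

For (4), note that $\eta\ge1$, since a density integrates to one. Also, for every $j$,
$$1\le\frac{L_j^2}{\gamma^2}+\frac{B_j}\gamma\le\frac{\nu^2}{\gamma^2}\Big(\frac{L_j^2}{\mu_j^2}+\frac{B_j}{\mu_j}\Big).$$
Hence $C_j\le\widetilde C_k$ for all $j$ and $k$. As $\sum_j\lambda_j\mathfrak l_j^2\le\mathfrak l_{\mathcal S}^2$ and $\sum_j\lambda_j/n_j\le n_{\mathcal S}^{-1}$, the $\lambda$-average of the bounds (6) is at most the $\lambda$-average of the bounds (4). ∎

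### A.3 Proof of Lemma A.1

Expanding the definition of $\ell_k$ gives, for $y,y',a,b\in\mathcal Y$,
$$\big[\ell_k(y,a)-\ell_k(y,b)\big]-\big[\ell_k(y',a)-\ell_k(y',b)\big]=\langle\nabla\phi_k(a)-\nabla\phi_k(b),\,y'-y\rangle.\tag{A.6}$$

(a) Let $m(x)=\mathbb E[Y^k\mid X^k=x]$, which lies in the bounded convex set $\mathcal Y$. In (A.6), take $y=Y^k$, $a=g(X^k)$ and $y'=b=m(X^k)$. The right side has mean zero, so
$$\mathcal R_k(g)-\mathcal R_k(m)=d_k(g;m)\ge\tfrac{\mu_k}2\|g-m\|_k^2.$$
Taking $g=f_k^\star$ shows that $f_k^\star=m$ almost surely, and (a) follows.

(b) Evaluate (A.6) at $(y,y',a,b)=(f_k^\star,h,g,g')(X^k)$. The right side is at most $\nu|g-g'|\,|h-f_k^\star|$. Take expectations, and use (a) and the Cauchy–Schwarz inequality.

(c) For $\theta\in(0,1)$, Assumption 2 gives
$$\mathcal T_s(g_s)\le\mathcal T_s\big((1-\theta)g_s+\theta g\big)\le(1-\theta)\mathcal T_s(g_s)+\theta\mathcal T_s(g)-\gamma\theta(1-\theta)\|g-g_s\|_s^2.$$
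Subtract $\mathcal T_s(g_s)$, divide by $\theta$, and let $\theta\to0$. ∎

### A.4 Proof of Lemma A.2

We drop the index $k$. The map $a\mapsto\mathfrak R_n(\mathcal V;a)$ is nondecreasing. Since $\mathcal V$ is star-shaped, $\mathfrak R_n(\mathcal V;a)/a$ is nonincreasing. So whenever $\mathfrak R_n(\mathcal V;\rho')\le\rho'^2$ with $\rho'>0$, we have $\mathfrak R_n(\mathcal V;a)\le\rho'\max\{a,\rho'\}$. Taking the infimum over $\rho'$ gives
$$\mathfrak R_n(\mathcal V;a)\le\rho(a+\rho)\qquad\text{for all }a>0.\tag{A.7}$$

Symmetrize, and apply vector contraction to the $L$-Lipschitz maps $z\mapsto\ell(Y_i,c(X_i)+z)-\ell(Y_i,c(X_i))$, extended to $\mathbb R^q$ with the same constant. The process vanishes at $f=c$, so the absolute value costs at most a factor $2$. We obtain
$$\mathbb E\sup_{f\in\mathcal F,\ \|f-c\|\le a}|(Q-Q_n)(\ell_f-\ell_c)|\le4\sqrt2\,L\,\mathfrak R_n(\mathcal V;a)\le6L\rho(a+\rho).$$

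Now let
$$\psi_f=\frac{\ell_f-\ell_c}{\|f-c\|^2+r^2},\qquad Z=\sup_{f\in\mathcal F}|(Q-Q_n)\psi_f|.$$
If $j\ge0$ is the least integer with $\|f-c\|\le2^jr$, the denominator of $\psi_f$ is at least $4^{j-1}r^2$. Therefore
$$\mathbb EZ\le\sum_{j\ge0}\frac{6L\rho(2^jr+\rho)}{4^{j-1}r^2}\lesssim\frac{L\rho}r+\frac{L\rho^2}{r^2}.$$
Also $|\psi_f|\le B/r^2$ and $Q\psi_f^2\le L^2/r^2$. By Talagrand's inequality, with probability at least $1-e^{-t}$,
$$Z\lesssim\frac{L\rho}r+\frac{L\rho^2}{r^2}+\frac Lr\sqrt{\frac tn}+\frac{Bt}{r^2n}.$$
For $C_0\ge1$, the choice of $r$ makes each of the four terms at most $\alpha/\sqrt{C_0}$. So $Z\le\alpha/8$ once $C_0$ is a large enough universal constant. ∎

## B Proofs of the complementary results

Theorem 1 does not depend on this appendix.

### B.1 Proof of Proposition 1

We place the Pareto set on a paraboloid, so that $\mathcal G$ looks low-dimensional near each of its points. On a rare part of $\mathcal X$, these points take independent random signs.

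**The construction.** Let $d=K-1$ and let $m\to\infty$ through the integers. Put
$$W=\Big\{\frac m{4m},\frac{m+1}{4m},\dots,\frac{2m-1}{4m}\Big\}^d,\qquad\theta=\frac1{16m^2d},\qquad N=m^5,\qquad p=\frac{d\log_2m}{2N},\qquad\beta=\frac{1-p}2.$$
Then $p=o(\theta^2)$ and $p/\theta=o(N^{-1/2})$. We take $m$ large throughout, so in particular $\beta\ge1/4$.

Let $I=\{-1,1\}^W$ and $\mathcal X=\{x_0,x_1,\dots,x_d\}\sqcup I$. For $l\le d$, task $l$ has $X^l=x_l$, label $1$, and $\mathcal H_l=\{1\}$. Task $K$ has label $0$ and $\mathcal H_K=\{0\}$. Its marginal puts mass $\beta$ on $x_0$, mass $\beta/d$ on each of $x_1,\dots,x_d$, and mass $p$ uniformly on $I$. For $w\in W$, define
$$e_w(x_0)=|w|^2/d,\qquad e_w(x_l)=w_l\quad(1\le l\le d),\qquad e_w(\xi)=\xi_w\quad(\xi\in I).$$
Let $e_{\mathbf 0}\equiv0$ and $e_{\mathbf 1}\equiv1$, which agree with the first two formulas. Set
$$\mathcal G=\operatorname{conv}\{e_w:w\in W\cup\{\mathbf 0,\mathbf 1\}\}+\{\tau\mathbb 1_I:|\tau|\le1\}.$$
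Finally, let $\mathcal S=\{s_w:w\in W\}$, where the weights of $s_w$ satisfy
$$\frac{\lambda_l}{\lambda_K}=\frac\beta d\cdot\frac{w_l(1+2|w|^2/d)}{1-w_l}\in\Big[\frac1{12d},\frac1d\Big],\qquad l\le d.$$

Thus $\lambda_K\ge1/2$ and all weights are at least $1/(24d)$, so norm equivalence holds with $\eta^2=24d$. The class $\mathcal G$ is compact and convex, contains each $\mathcal H_k$, and takes values in $[-2,2]$. The square loss satisfies the remaining assumptions of [15] with the stated constants. Since each $\mathcal H_k$ is a singleton, $\widehat h_k=f_k^\star$, $\mathfrak l_k=0$ and $\bar{\mathfrak u}_k=\mathfrak u_k$.

**The Pareto set.** Fix $w\in W$ and $s=s_w$. Every $v\in\mathcal G-e_w$ has the form
$$v=\sum_{w'\ne w}\alpha_{w'}(e_{w'}-e_w)+\tau\mathbb 1_I,\qquad\alpha_{w'}\ge0.$$
Let $\alpha=\sum_{w'\ne w}\alpha_{w'}$ and $\Lambda(v)=v(x_0)-\frac2d\sum_{l=1}^dw_lv(x_l)$. For $w'\ne w$ we have $\Lambda(e_{w'}-e_w)=|w'-w|^2/d\ge\theta$. Since $2w_l\le1$, we also have $\Lambda(v)\le\mathbb E|v(X^K)|/\beta$. Hence
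$$\theta\alpha\le\Lambda(v)\le4\|v\|_K,\qquad\text{and}\qquad|v-\tau|\le2\alpha\ \text{ on }I.\tag{B.1}$$
Expanding the squares and inserting the weights gives
$$\mathcal T_s(e_w+v)-\mathcal T_s(e_w)=\|v\|_s^2+2\lambda_K\Big(\frac{\beta|w|^2}d\Lambda(v)+\frac p{|I|}\sum_{\xi\in I}\xi_wv(\xi)\Big)\ge\|v\|_s^2.\tag{B.2}$$
For the inequality, use $\beta|w|^2/d\ge1/64$, $\sum_\xi\xi_w=0$ and (B.1): the bracket is at least $\alpha(\theta/64-2p)\ge0$. As $P_X^K$ has full support, $g_s=e_w$ is the unique minimizer.

**The critical radii.** For $v\in\mathcal G-\mathcal P$, let $v'$ be obtained by replacing the values of $v$ on $I$ with their average. This is an orthogonal projection in $L^2(P_X^K)$ onto a fixed space of dimension $K+1$. By Cauchy–Schwarz in an orthonormal basis, the ball of radius $r$ in that space has Rademacher complexity at most $r\sqrt{(K+1)/N}$. By (B.1), $|v-v'|\le4\alpha\mathbb 1_I\le(16\|v\|_K/\theta)\mathbb 1_I$. Therefore
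$$\mathfrak R_N^K(\mathcal G-\mathcal P;r)\le r\sqrt{(K+1)/N}+16pr/\theta\lesssim r\sqrt{K/N},$$
and $\mathfrak u_K^2\lesssim K/N$. The other marginals are point masses, so $\mathfrak u_l^2\le1/N$ for $l\le d$.

**A scalarization with large error.** Let $J$ count the unlabeled samples of task $K$ that fall in $I$. It is binomial with mean $\frac12\log_2|W|\to\infty$, so $1\le J\le\frac34\log_2|W|$ with probability tending to one. Given such a $J$, the probability that no coordinate $w$ equals $+1$ on all $J$ points is
$$(1-2^{-J})^{|W|}\le\exp(-|W|^{1/4})\to0.$$

Suppose then that $e_w=1$ on all $J\ge1$ points. Let $s=s_w$ and write $\widehat g_s=e_w+v$. The convex-hull part of $\widehat g_s$ takes values in $[-1,1]$, and $\tau$ ranges freely over $[-1,1]$. Optimality in $\tau$ therefore forces $\widehat g_s$ to average to $0$ over the $J$ points. So $v$ averages to $-1$ over them, and (B.1) gives $v\le-1+4\alpha$ on all of $I$.

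If $\alpha\le1/8$, this yields $\|v\|_K^2\ge p/4$. If $\alpha>1/8$, then (B.1) yields $\|v\|_K^2\ge(\theta/32)^2\ge p/4$. In both cases, by (B.2),
$$\Delta_s\ge\frac12\|v\|_K^2\ge\frac p8=\frac{(K-1)\log_2N}{80N}.\qquad∎$$

### B.2 Proof of Theorem 2

We construct a net of $\mathcal P$ in $\|\cdot\|_k$, using the standard passage from local to global entropy (see, e.g., [17]). Fix $k$. For a universal constant $C_1\ge8$ to be chosen, put
$$b=1+D,\qquad w=\mathfrak u_k+N_k^{-1/2},\qquad r=C_1bw,\qquad m=\big\lfloor\exp(C_1^2N_kw^2/64)\big\rfloor .$$
Then $\log m\ge C_1^2N_kw^2/128$.

**Claim.** *If $a\ge r$ and $c\in\mathcal P$, there are no $m$ points of $\mathcal P$ within distance $a$ of $c$ whose mutual distances all exceed $a/2$.*

Given the claim, each ball in $\mathcal P$ of radius $a\ge r$ is covered by at most $m$ balls of radius $a/2$ centered in $\mathcal P$. Start from $a=b$ and note that $b/r\le\sqrt{N_k}$. After at most $\log_2(2N_k)$ halvings, we obtain an $r$-net $\mathcal C_k\subseteq\mathcal P$ with
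$$\log|\mathcal C_k|\lesssim N_kw^2\log(2N_k).$$
By (2), $b^2\le2+4B_k/\mu_k\lesssim A_k(\gamma)$, so $r^2\lesssim A_k(\gamma)w^2$. Use these nets in (A.5). Both prefactors $\gamma A_k(\gamma)$ and $\nu^2A_k(\mu_k)/\gamma$ are at most $2C_k$, as shown in Appendix A.2, and the theorem follows.

**Proof of the claim.** Suppose $c_1,\dots,c_m$ are such points, and let $v_i=(r/a)(c_i-c)\in\mathcal G-\mathcal P$. Then $\|v_i\|_k\le r$ and $\|v_i-v_j\|_k>r/2$ for $i\neq j$. Pointwise, both $|v_i|$ and $|v_i-v_j|$ are at most $b$.

By the multiplicative Chernoff bound, the average of $|v_i-v_j|^2$ over $N_k$ samples is below $r^2/8$ with probability at most $\exp(-N_kr^2/(32b^2))\le m^{-2}$. So with probability at least $1/2$, the vectors of sample values of $v_1,\dots,v_m$ are $r\sqrt{N_k/8}$-separated in $\mathbb R^{N_kq}$. Sudakov minoration gives
$$\mathfrak R_{N_k}^k(\mathcal G-\mathcal P;r)\gtrsim\min\Big\{r\sqrt{\frac{\log m}{N_k}},\ \frac{r^2}b\Big\}\gtrsim C_1rw,$$
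with implied constants independent of $C_1$. By (A.7), the left side is at most $\mathfrak u_k(r+\mathfrak u_k)\le2rw$. This is a contradiction when $C_1$ is large enough. ∎

## C Auxiliary results

We use the following classical facts. The last one is needed only for Theorem 2. Below, $\Psi$ is a countable class of bounded real functions, $Q_n$ is the empirical measure of independent $z_1,\dots,z_n\sim Q$, and $Z=\sup_{\psi\in\Psi}|(Q-Q_n)\psi|$.

**Symmetrization** (see, e.g., [2]). We have $\mathbb EZ\le2\,\mathbb E\sup_{\psi\in\Psi}\big|\frac1n\sum_i\sigma_i\psi(z_i)\big|$.

**Talagrand's inequality** (in the form that follows from [3]). If $|\psi|\le b$ and $Q\psi^2\le v$ for all $\psi\in\Psi$, then for every $t>0$, with probability at least $1-e^{-t}$,
$$Z\le2\,\mathbb EZ+\sqrt{2vt/n}+3bt/n .$$

**Vector contraction** [10]. Let $\varphi_1,\dots,\varphi_n:\mathbb R^q\to\mathbb R$ be $L$-Lipschitz, let $x_1,\dots,x_n\in\mathcal X$, and let $\mathcal V$ be a class of $\mathbb R^q$-valued functions. Then
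$$\mathbb E\sup_{v\in\mathcal V}\sum_i\sigma_i\varphi_i(v(x_i))\le\sqrt2\,L\ \mathbb E\sup_{v\in\mathcal V}\sum_{i,j}\sigma_{ij}v_j(x_i).$$

**Sudakov minoration for random signs** [12, Chapter 5]. Let $y_1,\dots,y_m\in\mathbb R^n$ have mutual Euclidean distances at least $a$ and entries bounded by $b$ in absolute value. Then
$$\mathbb E\max_{i\le m}\langle\sigma,y_i\rangle\gtrsim\min\{a\sqrt{\log m},\ a^2/b\}.$$
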